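# Exact Minimax Denoising of Bounded Sparse Signals in Contaminated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax description length was proposed as a way to protect wavelet denoising against outliers, but the minimax risk itself was left undetermined. We study this risk for sparse signals with a known amplitude range and a known average. The noise is i.i.d. and ε-contaminated normal, with ε < 1/2 and an arbitrary, unknown contaminating law.

We first find the member of this family that is closest, in Kullback–Leibler divergence, to its own translate by $b$. It is asymmetric, and it tends to Huber's density as $b\to0$. Let $D(b)$ be the minimal divergence. We then construct, for any orthonormal basis, a randomized estimator whose risk under the loss $D$ is at most $(1+o(1))\,k\log(n/k)$ when $k=o(n)$ of the $n$ coefficients are nonzero. This is the description length of the support.

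The constant 1 is exact for Haar and Daubechies wavelets when zero is interior to the amplitude range. For the range $[0,B]$ we obtain the exact constant, in the worst basis, for every continuous even loss that vanishes only at zero. For squared error it is $B^2/D(B)$. No claim of computational efficiency is made.

## 1 Introduction

In standard normal noise, the price of not knowing which coefficients of a signal matter is known exactly. Donoho and Johnstone [1] showed that it is a factor $2\log n$ over the risk of an oracle, and the minimax squared error for $k$ nonzero coefficients is asymptotic to $2k\log(n/k)$ [2]. Krim and Pesquet [4] recovered the corresponding threshold from Rissanen's Minimum Description Length (MDL) principle [3].

Schick and Krim [5] asked what becomes of this theory when the noise is only known to lie in Huber's ε-contaminated family [6]. They proposed to evaluate the description length at a least favorable distribution, and used a bound on the signal to keep the error bounded. Their argument does not yield the minimax risk, for two reasons. First, entropy is unbounded on the contaminated family, as a widely spread uniform contamination shows. Second, independent non-normal errors in the samples do not give independent errors in the wavelet coefficients.

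Averkamp and Houdré studied ideal thresholding for various non-normal laws [7]. They obtained rates under heavy tails by median filtering, and raised the question of extending the oracle framework to such noise [8, Remark 3.5]. Brown, Cai and Zhou [9] obtained adaptive rates over Besov classes. General bounds for MDL [10] and for robust model selection [11] concern Hellinger loss and do not identify the minimax constant. Recent results for adversarial contamination [12] likewise give rates. When the noise law is known, a *mixture density* has cumulative Kullback–Leibler risk at most the code length [13], but a mixture density is not an estimate of the signal.

In this paper we solve the minimax problem to first order, for bounded sparse signals with a known average. Section 3 finds the least favorable distributions. Section 4 proves that each nat of description length costs asymptotically at most one nat of estimation error. This holds for any list of linear models, and for unknown i.i.d. noise without moments, symmetry or a density, provided the estimator may withhold its answer on a controlled number of samples. Section 5 removes that proviso for orthonormal bases and proves matching lower bounds.

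## 2 Problem Statement

We observe

$$x_i=s_i+z_i,\qquad i=1,\dots,n. \tag{1}$$

The signal $s$ lies in $K^n$, where $K$ is a known compact interval of length $B>0$. The $z_i$ are independent copies of a variable $Z$ with unknown law $F$.

Let $\Phi$ and $\varphi$ be the standard normal distribution and density. Fix $0<\varepsilon<1/2$ and put $\alpha=1-\varepsilon$. The family of [5], scaled to unit nominal variance, is

$$\mathcal P_\varepsilon=\{\alpha\Phi+\varepsilon G:\ G\text{ any distribution}\}.$$

Our upper bounds hold for the larger class

$$\mathcal F=\{F:\ F([-M,M])\ge p\},$$

where $M<\infty$ and $p>1/2$ are fixed so that $\mathcal F\supset\mathcal P_\varepsilon$. Every distribution belongs to some class of this form.

Estimators take values in $K^n$, may be randomized, and are given the average $\bar s=n^{-1}\sum_i s_i$. Some such normalization is necessary. For small $c$, the function $\alpha\max\{\varphi(x),\varphi(x-c)\}$ has mass less than one, so $s$ and $s+c$ can produce identically distributed data.

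Let $D_F(w)$ be the Kullback–Leibler divergence of the law of $Z+w$ from that of $Z$. It is the excess code length paid on one sample when the signal is misjudged by $w$. We use the standard variational formula

$$D_F(w)=\sup_T E\big[T(Z+w)-e^{T(Z)}+1\big]. \tag{2}$$

The supremum is over bounded measurable $T$. It is attained by the log likelihood ratio when that ratio is bounded. The worst case is

$$D(w)=\inf_{F\in\mathcal P_\varepsilon}D_F(w),$$

an even function with $D(0)=0$. Norms are Euclidean and logarithms are natural.

## 3 The Least Favorable Distribution

For $a,b>0$ define

$$H(b,a)=\frac{\Phi(b/2-a)-e^{ab}\,\Phi(-b/2-a)}{e^{ab}-1}.$$

The numerator has derivative $-be^{ab}\Phi(-b/2-a)$ in $a$ and vanishes at infinity. Hence $H$ decreases from $\infty$ to $0$ in $a$, with nonzero derivative.

For $\kappa>0$, let $ba_+$ and $-ba_-$ be the positive and negative roots of $e^c-1-c=\kappa$. Then $a_+<a_-$, and both increase from $0$ to $\infty$ with $\kappa$. There is therefore a unique $\kappa$, depending smoothly on $b$, for which

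$$H(b,a_+)+H(b,a_-)=\varepsilon/\alpha. \tag{3}$$

**Proposition 1.** *For $b>0$, the infimum defining $D(b)$ is attained by the density*

$$f_b(x)=\begin{cases}e^{-ba_-}f_b(x+b),&x<-a_--b/2,\\ \alpha\varphi(x),&-a_--b/2\le x\le a_++b/2,\\ e^{-ba_+}f_b(x-b),&x>a_++b/2.\end{cases} \tag{4}$$

*Proof:* Since $\varphi(x)/\varphi(x-b)=e^{-b(x-b/2)}$, induction along each tail gives $f_b\ge\alpha\varphi$.

Put $\Omega(y)=\Phi(y+b/2)-\Phi(y-b/2)$. Summing a geometric series, the two tails have masses $\alpha\Omega(a_\pm)/(e^{ba_\pm}-1)$. These exceed the corresponding masses of $\alpha\varphi$ by $\alpha H(b,a_\pm)$. By (3), $f_b$ is a density in $\mathcal P_\varepsilon$. Its log likelihood ratio is

$$T_b(x)=\log\frac{f_b(x-b)}{f_b(x)}=b\max\{-a_-,\min(x-b/2,\,a_+)\}.$$

Let $T$ be any nondecreasing function with values in $[-ba_-,ba_+]$. For $b'>0$,

$$T(z+b')-e^{T(z)}+1\ge T(z)-e^{T(z)}+1\ge-\kappa.$$

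Thus, for every $F\in\mathcal P_\varepsilon$,

$$D_F(b')\ge E_F\big[T(Z+b')-e^{T(Z)}+1\big]\ge\alpha E_\Phi\big[T(Z+b')-e^{T(Z)}+1\big]-\varepsilon\kappa. \tag{5}$$

Take $b'=b$ and $T=T_b$. For $F=f_b$ the first inequality is an equality. So is the second, because $T_b(z+b)=T_b(z)\in\{-ba_-,ba_+\}$ wherever $f_b>\alpha\varphi$. ∎

Clipped likelihood ratios go back to Huber [14]. There the contamination may differ under the two hypotheses, so that small shifts cannot be detected at all. Here one law must serve under both, as in [15] for a different family. This produces tails that decay in geometric steps, like those of the staircase densities in [16].

Huber's density $f_H$ equals $\alpha\varphi(x)$ for $|x|\le a_0$ and $\alpha\varphi(a_0)e^{-a_0(|x|-a_0)}$ otherwise, where $\varphi(a_0)/a_0-\Phi(-a_0)=\varepsilon/2\alpha$. Its Fisher information is $I_H=\alpha(2\Phi(a_0)-1)$.

**Proposition 2.** *On $(0,\infty)$, the function $D$ is smooth, increasing and at most $\log((2-\varepsilon)/\varepsilon)$, and $D(b)/b^2$ is strictly decreasing. As $b\to0$, we have $a_\pm\to a_0$, $f_b\to f_H$ pointwise, and $D(b)/b^2\to I_H/2$.*

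*Proof:* Integrating $T_b$ against $f_b(\cdot-b)$, with the tail masses found above, gives

$$D(b)=\alpha b\big\{\tfrac b2P_b+J(a_+)-J(-a_-)\big\}, \tag{6}$$

where

$$P_b=\Phi(a_+-b/2)-\Phi(-a_--b/2),\qquad J(y)=\frac{y\,\Omega(y)}{1-e^{-by}}-\varphi(y-b/2).$$

In particular $D$ is smooth. With $T=T_b$, the right side of (5) is a lower bound for $D(b')$ that is attained at $b'=b$. The two derivatives agree there, so $D'(b)=\alpha bP_b>0$.

Writing $\Omega$ as an integral gives

$$J(y)=\varphi(y-b/2)\,\frac{\int_0^{b/2}\big(e^{b^2/8-v^2/2}-1\big)\cosh(yv)\,dv}{\int_0^{b/2}\cosh(yv)\,dv}.$$

The fraction is positive. It decreases in $|y|$, because $\cosh(y_2v)/\cosh(y_1v)$ increases in $v$ when $|y_2|>|y_1|$. Since $a_+<a_-$ and $|a_+-b/2|<a_-+b/2$, we get $J(a_+)>J(-a_-)$. Hence $2D>bD'$, and $D(b)/b^2$ is strictly decreasing.

By (3), $H(b,a_+)>\varepsilon/2\alpha>H(b,a_-)$. The first inequality gives $e^{ba_+}-1\le2\alpha/\varepsilon$. As $D(b)\le ba_+$, the upper bound follows.

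As $b\to0$, $H(b,a)\to\varphi(a)/a-\Phi(-a)$, so $\limsup a_+\le a_0\le\liminf a_-$. Then $\kappa\to0$, which forces $a_-/a_+\to1$. Thus $a_\pm\to a_0$. The other limits follow from (4) and (6), since $J=O(b^2)$. ∎

The estimator will learn the noise through smooth test functions. Let $\mathcal G_\Lambda$ consist of the $g\in C^3$ such that $g,g',g'',g'''$ are bounded by $\Lambda$ and $g'=0$ outside $[-\Lambda,\Lambda]$. For $|w|\le B$ put

$$r_{g,w}(z)=g(z)^2\int_0^1(1-u)e^{uwg(z)}du,\qquad \gamma_{g,w}(z)=\int_0^1g'(z+uw)\,du-r_{g,w}(z).$$

Then $e^{wg}=1+wg+w^2r_{g,w}$ and $w^2\gamma_{g,w}(z)=wg(z+w)-e^{wg(z)}+1$. Define

$$q_F(g,w)=E_F\gamma_{g,w}(Z),\qquad q_F(w)=\sup_{g\in\mathcal G_\Lambda}q_F(g,w),\qquad D_F^\Lambda(w)=w^2q_F(w).$$

Thus $D_F^\Lambda$ is (2) restricted to $T=wg$. For fixed $\Lambda$, the functions $q_F(g,\cdot)$ and $q_F$ are bounded and Lipschitz, uniformly in $F$ and $g$.

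Call $F$ *regular* if its Fisher information $I(F)$ is finite and $D_F(w)/w^2$ extends to a finite continuous function on $[-B,B]$ with value $I(F)/2$ at zero. The normal law is regular, with $D_\Phi(w)=w^2/2$.

**Proposition 3.** *The following hold on $[-B,B]$, for any $\theta\in(0,1)$.*

(a) *There are $\Lambda_0,q_0>0$ such that $q_F\ge q_0$ for all $F\in\mathcal F$ and $\Lambda\ge\Lambda_0$.*

(b) *For large $\Lambda$, $D_F^\Lambda\ge(1-\theta)D$ for all $F\in\mathcal P_\varepsilon$ simultaneously.*

(c) *For each regular $F\in\mathcal F$, $D^\Lambda_F\ge(1-\theta)D_F$ for large $\Lambda$.*

*Proof:* (a) For large $\Lambda_0$ there is a nondecreasing $g\in\mathcal G_{\Lambda_0}$ with $g'=1$ on $[-M-B,M+B]$. Then $q_F(cg,w)\ge cp-O(c^2)$, which is positive for a small fixed $c$.

(b) By Proposition 2, $a_\pm$ are bounded for $0<b\le B$. Let $g$ be the convolution of $T_b/b$ with a smooth probability density supported in $[-h,h]$. Then $|g-T_b/b|\le h$, and $g\in\mathcal G_\Lambda$ for a $\Lambda$ that does not depend on $b$. Inequality (5) applies to $T=bg$ and gives

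$$q_F(g,b)\ge\alpha\int g(x)\frac{\varphi(x-b)-\varphi(x)}b\,dx-\alpha E_\Phi r_{g,b}(Z)-\frac{\varepsilon\kappa}{b^2}.$$

Replacing $g$ by $T_b/b$ changes the right side by $O(h)$, uniformly in $b$, and turns it into $D(b)/b^2\ge D(B)/B^2>0$. Take $h$ small. Negative shifts follow by reflection.

(c) As $\Lambda$ increases, $q_F(w)$ increases to $D_F(w)/w^2$ for $w\ne0$, by (2) and smooth approximation. At $w=0$ it increases to $\sup_gE[g'-g^2/2]=I(F)/2$. By Dini's theorem the convergence is uniform, and the limit is at least $q_0$. ∎

## 4 Minimax Description Length Estimation

We need a preliminary estimator that is correct up to a constant factor. The argument adapts the MDL bound of [10].

Let $\rho(x)=\sqrt{1+x^2}$, and let $c_F$ be the root of $E\rho'(Z-c)=0$. Since $p>1/2$ and $\rho'(\pm\infty)=\pm1$, there is an $M'$ with $|c_F|\le M'$ throughout $\mathcal F$.

**Proposition 4.** *For $t\in(0,1]$ there are $\mu_0,C>0$, depending only on $t,B,M,p$, with the following property. Consider (1) with any number $N$ of samples, of which a uniformly random subset $P$ of fixed size at least $tN$ is observed. Let a countable family of vectors $u\in\mathbb R^N$ carry penalties $L(u)\ge0$ such that*

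$$\sum_ue^{-L(u)-\mu_0\|u-y\|^2}\le1\quad\text{for all }y\in\mathbb R^N. \tag{7}$$

*Then there is an estimate $\hat y$ of $y=s+c_F$ such that, for all $s\in K^N$, $F\in\mathcal F$ and $u$,*

$$E\|\hat y-y\|^4\le C\big(1+L(u)+\|u-y\|^2\big)^2.$$

*Proof:* Let $[u]$ be $u$ clipped coordinatewise to $K+[-M',M']$, and let $\zeta=Z-c_F$. For $|d|\le B+2M'$, the variable $\rho(\zeta+d)-\rho(\zeta)$ is bounded by $|d|$. Its mean lies in $[c_1d^2,d^2/2]$ for some $c_1>0$, because $E\rho'(\zeta)=0$, $0<\rho''\le1$ and $F([-M,M])\ge p$. By Hoeffding's lemma and the bound on $d$,

$$Ee^{-c_1[\rho(\zeta+d)-\rho(\zeta)]}\le1-c_2d^2,\qquad Ee^{c_1[\rho(\zeta+d)-\rho(\zeta)]}\le1+Cd^2,$$

for some $c_2>0$.

Put $\mu_0=tc_2/4$ and $\Gamma(u)=c_1\sum_{i\in P}\{\rho(x_i-[u]_i)-\rho(x_i-y_i)\}$. Maclaurin's inequality says that $E\prod_{i\in P}a_i\le(N^{-1}\sum_i a_i)^{|P|}$ for $a_i\ge0$. Hence

$$Ee^{-\Gamma(u)}\le e^{-4\mu_0\|[u]-y\|^2},\qquad Ee^{\Gamma(u)}\le e^{C\|u-y\|^2}.$$

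Let $\hat u$ minimize $\Gamma+L'$, where $L'(u)=L(u)+2\mu_0\|u-[u]\|^2$, and set $\hat y=[\hat u]$. A minimizer exists because $\Gamma$ is bounded and $\sum e^{-L'}<\infty$. Finding it does not require $y$. For each $u$,

$$e^{2\mu_0\|\hat y-y\|^2-\Gamma(u)-L'(u)}\le\sum_{u'}e^{2\mu_0\|[u']-y\|^2-\Gamma(u')-L'(u')}.$$

By (7), the right side has expectation at most one. The Cauchy–Schwarz inequality now gives

$$Ee^{\mu_0\|\hat y-y\|^2}\le e^{L(u)/2+C\|u-y\|^2},$$

and the claim follows from the resulting tail bound. ∎

Now let $(V_m)$ be any countable list of linear subspaces of $\mathbb R^n$, with dimensions $d_m$. Let their description lengths $L_m$ satisfy $\sum_me^{-L_m}\le1$. Put

$$U_m=1+d_m+\operatorname{dist}(s,V_m)^2,\qquad R_m=L_m+U_m.$$

**Theorem 1.** *Let $\Lambda\ge\Lambda_0$ and $\eta>0$. There is a constant $C$, depending only on $B,M,p,\Lambda,\eta$, such that the following holds for every $n$ and every list. There is a randomized procedure that flags a set $A$ of samples and estimates the others so that, for all $s\in K^n$, $F\in\mathcal F$ and $m$,*

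$$E\sum_{i\notin A}D_F^\Lambda(s_i-\hat s_i)\le(1+\eta)L_m+C\Big(U_m+\frac{R_m^2}n\Big),\qquad E|A|\le CR_m. \tag{8}$$

The procedure learns the noise on a small subsample, as in adaptive estimation [17], and then weights candidate signals sequentially, as in [13]. The main device is the order in which the samples are read: a sample is read only when the weighted candidates nearly agree on it. On such a sample, replacing the mixture by its mean costs almost nothing.

*Proof:* Fix a small $\theta\le1/8$, to be chosen from $\eta$. We may assume $n\ge1/\theta$, since the loss per sample is bounded. We describe one run of the procedure in Steps 1–3. It uses disjoint, uniformly random sets $P_1,P_2$ of size $\lceil\theta n\rceil$.

For the analysis, fix $m$ and write $L,U,R$ for $L_m,U_m,R_m$. For each subspace $V$, let $\mathbb Z(V)$ be the integer lattice of a fixed orthonormal basis of $V$. With $\beta(\mu)=\log(1+\sqrt{\pi/\mu})$, every $y$ satisfies

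$$\min_{u\in\mathbb Z(V)}\|u-y\|^2\le\operatorname{dist}(y,V)^2+\tfrac14\dim V,\qquad\sum_{u\in\mathbb Z(V)}e^{-\mu\|u-y\|^2}\le e^{\beta(\mu)\dim V}. \tag{9}$$

**Step 1: a pilot estimate.** Apply Proposition 4 to $P_1$, with $t=\theta$. Use the disjoint union of the lattices $\mathbb Z(V_j+\mathbb R\mathbf 1)$, with penalties $L_j+\beta(\mu_0)(d_j+1)$. By (9), $E\|\hat y-s-c_F\|^4\le CR^2$.

Let "ave" denote the average over $i\notin P_1$, and set

$$\hat c=\operatorname{ave}\hat y-\bar s,\qquad\tilde s=\hat y-\hat c,\qquad\bar e=\operatorname{ave}(s-\tilde s)=\operatorname{ave}s-\bar s.$$

Then $|\bar e|\le B$, $E\bar e^2\le C/n$, and $\hat c-c_F=\operatorname{ave}(\hat y-s-c_F)+\bar e$. Consequently $Y=\|s-\tilde s\|^2+n(\hat c-c_F)^2$ satisfies

$$EY\le CR,\qquad EY^2\le C(R^2+n). \tag{10}$$

**Step 2: learning the noise.** Let $\hat F$ be the empirical law of $x_i-\tilde s_i$, $i\in P_2$. Put

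$$\Delta=\sup_h\Big|\int h\,d(\hat F-F)\Big|,$$

where $h$ ranges over all $g$, $r_{g,w}$ and $\gamma_{g,w}$ with $g\in\mathcal G_\Lambda$ and $|w|\le B$. These functions and their first two derivatives are uniformly bounded, and $h'$ vanishes outside $[-\Lambda-B,\Lambda+B]$. In particular $\Delta\le C$.

Let $\bar F$ be the conditional mean of $\hat F$ given Step 1. Each $\hat F(x)$ has conditional variance at most $1/|P_2|$, since sampling without replacement gives nonpositive covariances. Integration by parts and Taylor's formula give, respectively,

$$\Big|\int h\,d(\hat F-\bar F)\Big|\le C\int_{-\Lambda-B}^{\Lambda+B}|\hat F-\bar F|\,dx,\qquad\Big|\int h\,d(\bar F-F)\Big|\le C\Big(|\bar e|+\frac Yn\Big).$$

By (10),

$$nE\Delta^2\le C(1+R^2/n). \tag{11}$$

Put $\lambda=\min(\theta q_0/7,B^{-2})$. Fix a finite partition of $[-B,B]$ into short intervals, one of which has $0$ in its interior. By the uniform Lipschitz property, we can choose $g_w\in\mathcal G_\Lambda$, constant in $w$ on each interval, so that $q_{\hat F}(g_w,w)\ge q_{\hat F}(w)-\lambda$. Choosing from a countable dense set makes this measurable. Define the score

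$$X_w(x)=wg_w(x)-\int(e^{wg_w}-1)\,d\hat F-2\lambda w^2.$$

Let $E_0$ denote expectation given the sets and data of Steps 1 and 2, with $Z$ a fresh noise variable. Replacing $\hat F$ by $F$ in the integral changes it by at most $(|w|+w^2)\Delta\le\lambda w^2+C\Delta^2$. Also $q_F(g_w,w)\ge q_F(w)-\lambda-2\Delta$. Using $1+c\le e^c$ for the first bound, we obtain

$$E_0e^{X_w(Z)}\le e^{-\lambda w^2+C\Delta^2},\qquad E_0X_w(Z+w)\ge D_F^\Lambda(w)-5\lambda w^2-C\Delta^2. \tag{12}$$

Since $g_w=g_0$ in a fixed neighborhood of $w=0$, we also have

$$|X_w|\le C|w|,\qquad|X_w'|\le\Lambda|w|,\qquad|X'_w-wg_0'|\le Cw^2. \tag{13}$$

**Step 3: sequential weighting.** A candidate is a pair $(j,u)$ with $u\in\mathbb Z(V_j)$. It predicts the vector $v$ obtained by clipping $u$ to $K$. For a constant $\mu>0$ fixed below, define initial weights

$$\pi_0'(j,u)=e^{-L_j-\beta(\mu)d_j-\mu\|u-\tilde s\|^2},\qquad\pi_0(j,u)=\pi_0'(j,u)\,e^{-\mu\|u-\tilde s\|^2}.$$

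By (9), both have total mass at most one. The procedure starts from $\pi_0$. Write $\pi$ for its current weights, normalized to sum to one.

Let $\delta>0$ be another constant fixed below. While some unread $i\notin P_1\cup P_2$ has $\operatorname{Var}_\pi(v_i)\le\delta$, take the first such $i$ and do the following.

1. Set $\hat s_i=E_\pi v_i$.
2. Read $x_i$.
3. Multiply the weight of each candidate by $\exp X_{v_i-\hat s_i}(x_i-\hat s_i)$.

Let $S$ be the set of samples read in this way. Flag the set $A$ of remaining samples outside $P_1\cup P_2$. Let $W$ be the final total weight, and let $W'$ be the total obtained by applying the same multipliers to $\pi'_0$.

**Step 4: one update.** The index $i$ and the error $b_i=s_i-\hat s_i$ are determined by the past. Given the past, $z_i$ therefore has law $F$. Expectations in this step are conditional on the past.

Put $w=v_i-\hat s_i$, $V=E_\pi w^2\le\delta$ and $Q(x)=E_\pi e^{X_w(x)}$. The total weight is multiplied by $Q(z_i+b_i)$. By (12), $EQ(Z)\le1-\lambda V/2+C\Delta^2$. Since $E_\pi w=0$, (13) gives $|Q'|\le C_1V$. Choose $\delta=2\lambda^2/C_1^2$. Then

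$$E\log Q(Z+b_i)\le-\tfrac12\lambda V+C_1V|b_i|+C\Delta^2\le\lambda b_i^2+C\Delta^2. \tag{14}$$

For any single candidate, (12) and (13) give

$$Ee^{X_w(Z+b_i)}\le e^{\Lambda|wb_i|-\lambda w^2+C\Delta^2}\le e^{Cb_i^2+C\Delta^2}. \tag{15}$$

Next, $b_i-w=s_i-v_i$, and $|D_F^\Lambda(b_i)-D_F^\Lambda(w)|\le C|b_i-w|(|b_i|+|w|)$. Combining this with (12) and (13), and absorbing the cross terms, yields

$$EX_w(Z+b_i)\ge D_F^\Lambda(b_i)-6\lambda b_i^2-C(s_i-v_i)^2-C\Delta^2. \tag{16}$$

**Step 5: the risk.** Let $u^*$ be a point of $\mathbb Z(V_m)$ nearest to $s$, so that $\|u^*-s\|^2\le U$. Let $W^*\le W$ be the final weight of $(m,u^*)$. Put

$$\Xi=-\log\pi_0(m,u^*)+CU+Cn\Delta^2.$$

Sum (14) and (16) over the at most $n$ updates. Since $7\lambda b^2\le\theta D_F^\Lambda(b)$, we get

$$(1-\theta)E_0\sum_{i\in S}D_F^\Lambda(b_i)\le\Xi,\qquad-E_0\log W\le-E_0\log W^*\le\Xi. \tag{17}$$

By (10), $E\|u^*-\tilde s\|^2\le C_2R$, where $C_2$ does not depend on $\mu$. Choose $\mu=\theta/(2C_2)$. With (11), this gives

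$$(1-\theta)E\sum_{i\in S}D_F^\Lambda(b_i)\le E\Xi\le(1+\theta)L+C(U+R^2/n). \tag{18}$$

**Step 6: the number of flags.** At termination, each $i\in A$ satisfies $\delta<\operatorname{Var}_\pi(v_i)\le E_\pi(u_i-\tilde s_i)^2$, because clipping cannot increase a variance. By Jensen's inequality,

$$\mu\delta|A|\le\log E_\pi e^{\mu\|u-\tilde s\|^2}=\log W'-\log W.$$

Summing (15), again with Jensen's inequality, gives $E_0\log W'\le CE_0\sum_Sb_i^2+Cn\Delta^2\le C\Xi$. Together with (17), this shows that $E|A|\le C(R+R^2/n)$. Since also $|A|\le n$,

$$E|A|\le CR. \tag{19}$$

**Step 7: covering every sample.** A run gives no output on $P_1\cup P_2$. For each $i$, make a separate run with $(P_1,P_2)$ conditioned to omit $i$, and keep only its estimate or flag for sample $i$. The expected totals equal those of one unconditioned run divided by $1-2\lceil\theta n\rceil/n\ge1-4\theta$. For small $\theta$, (18) and (19) give (8). ∎

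## 5 Minimax Denoising in an Orthonormal Basis

Let $\Psi=(\psi_\nu)$ be an orthonormal basis of $\mathbb R^n$. Write $y^{(k)}$ for a best $k$-term approximation of a vector $y$ in this basis, and put $\tau_k=\|s-s^{(k)}\|^2$. The flagged samples can now be estimated at negligible cost, because the basis vectors together have energy only $|A|$ on them.

**Theorem 2.** *Let $\Lambda\ge\Lambda_0$ and $\eta>0$. There is a constant $C$, depending only on $B,M,p,\Lambda,\eta$, such that for every $n$ and every orthonormal basis, one randomized estimator satisfies*

$$E\sum_{i=1}^nD_F^\Lambda(s_i-\hat s_i)\le(1+\eta)\,k\log\frac nk+C(k+\tau_k) \tag{20}$$

*for all $s\in K^n$, $F\in\mathcal F$ and $1\le k\le n$. There is also an estimator satisfying (20) with $D$ in place of $D_F^\Lambda$ for all $F\in\mathcal P_\varepsilon$, with $C$ depending only on $B,\varepsilon,\eta$.*

*Proof:* List the spans of all subsets of $\Psi$, and give a subset of size $j$ the length $\log\binom nj+j+1$. The span of the $k$ leading terms of $s$ has $L\le k\log(n/k)+3k$ and $U=1+k+\tau_k$. If $\tau_k>n$, then (20) is trivial. Otherwise $R^2/n\le CU$, because $L^2/n\le Ck$.

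Consider one run of the procedure, and suppose $A$ is nonempty. Given everything read so far, the noise on $A$ is still i.i.d. with law $F$. Let $\|\cdot\|_A$ be the norm restricted to $A$, and put $h_\nu=\|\psi_\nu\|_A^2$. Then $h_\nu\le1$ and $\sum_\nu h_\nu=|A|$. Indices with $h_\nu=0$ are dropped below.

For $1\le j\le n$, set

$$\omega_{j\nu}=\log\frac{2+|A|/j}{h_\nu},\qquad\sigma_{j\nu}=\sqrt{\omega_{j\nu}/h_\nu}.$$

For integers $n_\nu$, consider the following vectors, restricted to $A$, and penalties:

$$u=\hat c+\tilde s^{(j)}+\sum_\nu n_\nu\sigma_{j\nu}\psi_\nu,\qquad L(u)=5j+\sum_\nu|n_\nu|\omega_{j\nu}.$$

We have $e^{-\omega_{j\nu}}\le1/2$ and $\sum_\nu e^{-\omega_{j\nu}}\le j$. Hence $\sum_ue^{-L(u)}\le\sum_je^{-5j}e^{4j}<1$, and (7) holds. Apply Proposition 4 on $A$ with $t=1$, subtract $\hat c$, and clip to $K$. This defines $\hat s$ on $A$.

We find a good $u$ with $j=k$ by random rounding, in the manner of Maurey [18]. Write $s^{(k)}-\tilde s^{(k)}=\sum\xi_\nu\psi_\nu$. At most $2k$ terms are nonzero, and $\|\xi\|\le2\|\tilde s-s^{(k)}\|$. Round each $\xi_\nu/\sigma_{k\nu}$ to an adjacent integer $n_\nu$, independently and without bias. Then $E|n_\nu|=|\xi_\nu|/\sigma_{k\nu}$, and $\operatorname{Var}n_\nu$ is no larger. Some outcome therefore satisfies

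$$L(u)+\|u-s-c_F\|_A^2\le5k+2\sum_\nu|\xi_\nu|\sqrt{h_\nu\omega_{k\nu}}+2\tau_k+2|A|(\hat c-c_F)^2.$$

Since $h_\nu\omega_{k\nu}\le2\log(3+|A|/k)$, the conditional mean of $\|\hat s-s\|_A^2$ is at most

$$C\Big\{U+|A|(\hat c-c_F)^2+\|\tilde s-s^{(k)}\|\sqrt{k\log(3+|A|/k)}\Big\}.$$

Let $\chi>0$. The second term in the braces is at most $\chi|A|+Y^2/(\chi n)$. The third is at most $\chi\|\tilde s-s^{(k)}\|^2+\chi|A|+C_\chi k$. By (10), (19) and $R^2/n\le CU$,

$$E\|\hat s-s\|_A^2\le C\chi R+C_\chi U,$$

where $C$ does not depend on $\chi$.

Now use $D_F^\Lambda(w)\le Cw^2$, add (18), and apply Step 7. Taking first $\theta$ and then $\chi$ small proves (20). The last assertion follows from Proposition 3(b). ∎

**Corollary 1.** *There is a sequence of randomized estimators such that, uniformly over orthonormal bases, $s\in K^n$ and $F\in\mathcal P_\varepsilon$,*

$$E\sum_iD(s_i-\hat s_i)\le(1+o(1))\log n\,\Big(1+\sum_\nu\min\{\langle s,\psi_\nu\rangle^2,1\}\Big). \tag{21}$$

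*For each fixed regular $F\in\mathcal F$, the same estimators satisfy (21) with $D_F$ in place of $D$.*

*Proof:* In (20), let $\Lambda\to\infty$ and $\eta\to0$ so slowly that $C=o(\log n)$. Take $k$ to be the number of coefficients exceeding one in magnitude, or $k=1$ if there are none. Apply Proposition 3(b) and (c). ∎

At $F=\Phi$ this is the oracle inequality of [1], with its factor $2\log n$. To first order, the protection against outliers thus leaves the normal-theory guarantee intact.

We turn to lower bounds. A *loss* is a nonnegative, continuous, even function $\ell$ on $[-B,B]$ whose only zero is $0$. For a family $\mathcal Q$ of noise laws, let

$$\mathcal R(\ell,\Psi,\mathcal Q)=\inf_{\hat s}\ \sup_{F\in\mathcal Q}\ \sup_{s\in K^n:\ \tau_k=0}E\sum_i\ell(s_i-\hat s_i).$$

For $0\in K$ and $0<\delta\le1$, put $\ell_\delta(u)=\min_{a\in K}\{\ell(u-a)+\ell(a)/\delta\}$. By compactness, $\ell_\delta(u)\to\ell(u)$ as $\delta\to0$. The next bound uses the independent-blocks prior familiar from the normal theory [19].

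**Proposition 5.** *Let $0\in K$, and let $f$ be a positive density. Consider a sequence of problems in which $\Psi$ contains $kN$ vectors with disjoint supports, each proportional to a translate of one pattern $(u_i)$ with entries in $K$. Suppose that $N\to\infty$ and that, for some $\theta>0$,*

$$\Pr\Big\{\sum_i\log\frac{f(z_i)}{f(z_i+u_i)}\le(1-\theta)\log N\Big\}\to1 \tag{22}$$

*when the $z_i$ have density $f$. Then $\mathcal R(\ell,\Psi,\{f\})\ge(1-o(1))\,k\sum_i\ell_\delta(u_i)$ for every fixed $\delta$.*

*Proof:* Divide the positions into $k$ groups of $N$. Independently in each group, place the pattern at one uniformly chosen position. All the resulting signals have the same average, so $\bar s$ carries no information.

Fix a group. Let $j^*$ be the true position, $\lambda_j$ the likelihood ratio of position $j$ against pure noise, and $\bar\lambda$ the average of the $\lambda_j$. The posterior probabilities are $\pi_j=\lambda_j/(N\bar\lambda)$. Since $\bar\lambda$ is the density of the data relative to pure noise, $\Pr\{\bar\lambda\le N^{-\theta/2}\}\le N^{-\theta/2}$. With (22), this shows that $\pi_{j^*}\to0$ in probability.

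If $\pi_j\le\delta/2$, any estimate $a$ of sample $i$ in position $j$ has posterior loss

$$\pi_j\ell(u_i-a)+(1-\pi_j)\ell(a)\ge\pi_j\ell_\delta(u_i).$$

Finally, $E\sum_j\pi_j\mathbf 1\{\pi_j\le\delta/2\}=\Pr\{\pi_{j^*}\le\delta/2\}\to1$. Sum over samples and groups. ∎

**Theorem 3.** *Let $n\to\infty$ with $1\le k=o(n)$.*

**Case 1.** *If $K=[0,B]$, then for every loss $\ell$,*

$$\frac{\sup_\Psi\mathcal R(\ell,\Psi,\mathcal P_\varepsilon)}{k\log(n/k)}\ \longrightarrow\ \sup_{0<b\le B}\frac{\ell(b)}{D(b)}, \tag{23}$$

*where $\Psi$ ranges over orthonormal bases. If the supremum on the right is attained at $b$, the limit is unchanged when $\mathcal P_\varepsilon$ is replaced by $\{f_b\}$. For squared error the limit is $B^2/D(B)$, and $f_B$ is least favorable in this sense.*

**Case 2.** *Suppose that $0$ is interior to $K$, that $n$ is a power of two, and that $\Psi$ is the full-depth periodized Haar or Daubechies basis with a fixed filter. Then*

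$$\mathcal R(D,\Psi,\mathcal P_\varepsilon)\sim\mathcal R(D,\Psi,\{f_H\})\sim k\log(n/k). \tag{24}$$

*Proof:* The upper bounds follow from Theorem 2, since $\tau_k=0$, $k=o(k\log(n/k))$, and $\eta$ is arbitrary.

For Case 1, fix $b\in(0,B]$ and a small $\theta>0$. Let the pattern equal $b$ on

$$m=\lfloor(1-2\theta)\log(n/k)/D(b)\rfloor$$

consecutive samples, and put $N=\lfloor n/(km)\rfloor$. Then $\log N\sim\log(n/k)$. Complete $kN$ disjoint normalized translates to an orthonormal basis.

For $f=f_b$, the summands in (22) are bounded and i.i.d. with mean $D(b)$, so (22) holds. Proposition 5 bounds the lower limit in (23) from below by $(1-2\theta)\ell_\delta(b)/D(b)$, already for the family $\{f_b\}$. Let $\theta,\delta\to0$ and optimize over $b$. For squared error, Proposition 2 shows that $b=B$ is optimal.

For Case 2, the basis vectors at scale $2^j$ are translates, by multiples of $2^j$, of one vector. Its support has length $O(2^j)$ and its entries are $O(2^{-j/2})$; see [8, Section 3]. Choose $2^j$ of order $\log^2(n/k)$. There are then $kN$ translates with disjoint supports, with $\log N\sim\log(n/k)$. Scale the vector to a pattern $u$ with

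$$\tfrac12I_H\|u\|^2=(1-2\theta)\log N.$$

Then $\max_i|u_i|\to0$, so the entries eventually lie in $K$.

For $f=f_H$, the mean of $\log\{f(Z)/f(Z+v)\}$ vanishes at $v=0$ together with its first derivative. Its second derivative is $\Pr\{|Z+v|\le a_0\}$, which tends to $I_H$. The sum in (22) therefore has mean $(1-2\theta+o(1))\log N$. Its variance is at most $a_0^2\|u\|^2=O(\log N)$, so Chebyshev's inequality gives (22).

By Proposition 2, $D_\delta(v)\sim I_Hv^2/(2+2\delta)$ as $v\to0$. Proposition 5 gives a risk of at least

$$(1-o(1))\,\frac{1-2\theta}{1+\delta}\,k\log(n/k).$$

Let $\theta,\delta\to0$. ∎

## 6 Conclusion

For bounded sparse signals with a known average, the minimax description length program of [5] has an exact first-order answer. When error is measured by the worst-case excess code length $D$, the minimax risk in the wavelet setting of Case 2 equals the description length of the support. Huber's density is then asymptotically least favorable, as that work anticipated.

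For squared error in the worst basis, the asymmetric density $f_B$ takes its place. The constant $B^2/D(B)$ is strictly larger than the value $2/I_H$ suggested by Fisher information. It tends to that value as $B\to0$ and grows like $B^2$ as $B\to\infty$, so a bound on the signal is indispensable for this loss. In both settings, knowing the least favorable noise law would not lower the risk to first order.

Two questions remain open here. The estimator sums over all supports, and we give no fast algorithm that attains the same constants. We also do not determine the squared-error constant of each individual wavelet basis.
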